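# How Many Samples Does LIME Need? A Sharp Threshold and a Frozen Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIME explains a prediction by fitting a weighted linear model to random queries. Its coefficients are known to converge to an explicit limit, but existing guarantees give only sufficient sample sizes. We prove a concentration bound for every square-integrable model and, in the Gaussian setting of Garreau and von Luxburg (2020a), a matching lower bound for every non-constant linear model. Together they determine the error up to polynomial factors in the dimension $d$. The number of samples required is $e^{K+o(d)}$, where $K$ is an explicit Kullback–Leibler divergence. We also identify the output for exponential sample sizes below this threshold. Each coefficient still concentrates, but around its value for a larger bandwidth, which is set by the sample size.

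## 1 Introduction

### 1.1 Interpretability

A local explanation tells a user which features mattered for one prediction. LIME (Ribeiro et al., 2016) produces such explanations from random queries to the model. To interpret its output, one needs to know both the large-sample limit and how many queries it takes to reach it.

Garreau and von Luxburg (2020a), abbreviated GvL below, computed the limit for linear models and proved concentration around it. Their theorem applies once the sample size exceeds a quantity exponential in the dimension. We ask how much of this cost is real, and what LIME returns when it is not paid.

### 1.2 Contributions

1. We prove a **concentration bound for all square-integrable models**, covering the weights of GvL and the default weights. For linear models, it reduces the factor $d^5C_d^{-2}$ in the sample size of GvL to $d^2C_d^{-1}$, where $C_d$ is the exponentially small mean weight. At fixed confidence it gains a further exponential factor.
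2. In the setting of GvL, we prove a **matching lower bound for every non-constant linear model**. This gives the exact exponent of the sample complexity.
3. Below the threshold, we show that **the bandwidth freezes**. As a consequence, the number of samples alone can erase a feature or reverse its sign.

Section 2 fixes notation. The results are stated in Section 3 and discussed in Section 4. Section 5 outlines the proofs, which are given in full in the supplementary material (Sections 7–11).

## 2 LIME: Outline and notation

### 2.1 Intuition

Let $f:\mathbb R^d\to\mathbb R$ be the model and $\xi$ the instance to explain. Tabular LIME splits each axis into bins and draws $n$ points. For each point, it records which coordinates share a bin with $\xi$. It then regresses $f$ on these indicators, giving more weight to points near $\xi$.

The weights turn the sampling distribution into a more local one. If the two are far apart, the sample contains no typical point of the local distribution. The regression then relies on the nearest points available.

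### 2.2 Implementation choices and notation

**Sampling and discretization.** The points $x_1,\dots,x_n$ are i.i.d. from a product distribution $P$. Let $I_j$ be the bin containing $\xi_j$, and assume that its probability lies in $(0,1)$. A point $x$ is encoded by $z=(1,z_1,\dots,z_d)^\top$, whose $j$th feature indicates whether the $j$th coordinate of $x$ lies in $I_j$. Throughout, $i$ indexes samples and $j$ indexes coordinates.

**Weights.** We set $\pi_i=e^{-\tau S(x_i)}$, where $\tau>0$ and $S$ is a sum of nonnegative functions of one coordinate each. The default weights with bandwidth $\nu$ correspond to $S=\frac12\sum_j(1-z_j)$ and $\tau=\nu^{-2}$.

**Interpretable model.** As in GvL, there is no penalty:
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^{d+1}}\sum_{i=1}^n\pi_i\,(f(x_i)-\beta^\top z_i)^2 .$$

**Tilted distributions.** Define
$$\Lambda(t)=\log \mathbb E_P e^{-tS},\qquad dQ_t=e^{-tS-\Lambda(t)}dP,\qquad K(t)=\mathrm{KL}(Q_t\|P)=-t\,\mathbb E_tS-\Lambda(t),$$
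where $\mathbb E_t$ is expectation under $Q_t$. Let $\alpha_j(t)=Q_t(z_j=1)$. Since $Q_t$ is a product measure, the projection of $f$ onto the features in $L^2(Q_t)$ has coefficients
$$\beta_j(t)=\mathbb E_t[f\mid z_j=1]-\mathbb E_t[f\mid z_j=0],\qquad \beta_0(t)=\mathbb E_tf-\sum_{j=1}^d\alpha_j(t)\beta_j(t).$$
The large-sample limit of $\hat\beta$ is $\beta(\tau)$. We also set
$$A_t=\max_j\frac1{\alpha_j(t)(1-\alpha_j(t))},\quad A=A_\tau,\quad C_d=e^{\Lambda(\tau)},\quad V=\tau^2\Lambda''(\tau).$$

**The Gaussian setting.** GvL take $P=\mathcal N(\mu,\sigma^2\mathrm I_d)$, with $p\ge2$ quantile bins on each axis, $S=\|x-\xi\|^2/(2\sigma^2)$ and $\tau=\sigma^2/\nu^2$. Then $Q_t=\mathcal N\big(\frac{\mu+t\xi}{1+t},\frac{\sigma^2}{1+t}\mathrm I_d\big)$, and
$$\Lambda(t)=-\frac d2\log(1+t)-\frac{t\|\xi-\mu\|^2}{2\sigma^2(1+t)},\qquad K(t)=\frac d2\Big(\log(1+t)-\frac t{1+t}\Big)+\frac{t^2\|\xi-\mu\|^2}{2\sigma^2(1+t)^2}.$$
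We write $\tilde\mu$ and $\tilde\sigma^2$ for the mean and the coordinate variance of $Q_\tau$. For linear $f$, $\beta(\tau)$ is the vector $\beta$ in Theorem 3.1 of GvL.

### 2.3 Related work

**Concentration of LIME.** For $f(x)=a^\top x+a_0$, GvL obtain Euclidean error $\epsilon$ with probability $1-\eta$ under a condition whose leading term is
$$n\gtrsim \frac{d^5A^4\,(f(\tilde\mu)^2+\tilde\sigma^2\|a\|^2)}{C_d^2\,\epsilon^2}\log\frac d\eta. \tag{2.1}$$
Garreau and von Luxburg (2020b) extend the analysis to bounded models and to general weights, including the default ones. The limit for general $f$ is due to them. They single out poor concentration at small bandwidths as the main limitation of their theorem. Text and images are treated by Mardaoui and Garreau (2021) and Garreau and Mardaoui (2021).

For uniform binary sampling, with a ridge penalty allowed, Tan et al. (2023, Theorem B.1) give a sufficient sample size containing the factor $d^52^{4d}$. They also observe that the limit is an unweighted regression under $Q_\tau$, and change the algorithm to sample from $Q_\tau$ directly. To our knowledge, no matching lower bound was known for LIME itself, nor any description of the unpenalized output before convergence.

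**Importance sampling.** Chatterjee and Diaconis (2018) show that about $e^{\mathrm{KL}}$ samples are necessary and sufficient for importance sampling, when the log-weight concentrates. We borrow their truncation argument. Their result concerns weighted averages, and does not decide whether a weighted regression fails for a given linear model.

**Random energy models.** Freezing goes back to Derrida (1981). Ben Arous et al. (2005) establish two critical points for sums of random exponentials, which correspond to our $K(\tau)$ and $K(2\tau)$. Biroli and Mézard (2024) find these phases in kernel density estimation.

Closest to our freezing result, Zavatone-Veth and Pehlevan (2024) argue, without rigorous error bounds, that the Nadaraya–Watson estimator on the sphere stops depending on the bandwidth once it is small enough. That estimator is a weighted average. LIME also inverts a matrix of size $d+1$ built from very unequal weights, and controlling this inverse is our main task.

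## 3 Concentration of the coefficients of the surrogate model

Set $f^\perp=f-\beta(\tau)^\top z$ and $\|v\|_\tau^2=\mathbb E_\tau(v^\top z)^2$. By Lemma 8.1, $\|v_{1:d}\|\le\sqrt A\,\|v\|_\tau$ and $\|v\|\le\sqrt{(d+1)A}\,\|v\|_\tau$. The rate of convergence is governed by
$$R_q(n)=\frac{(n e^{\Lambda(q\tau)})^{1/q}}{n e^{\Lambda(\tau)}},\qquad R(n)=\min_{1\le q\le2}R_q(n).$$

**Theorem 3.1 (Upper bound for any model).** *Let $f\in L^2(Q_\tau)$ and $\eta\in(0,1)$. Assume that*
$$n\ge16\,dA\,T\log\frac{2(d+1)}\eta,\qquad T=\min\big(C_d^{-1},\,e^{K(\tau)+4\sqrt{AV}}\big). \tag{3.1}$$

*(i) For each $q\in[1,2]$, with probability at least $1-\eta$,*
$$\|\hat\beta-\beta(\tau)\|_\tau\le8\,(2/\eta)^{1/q}\sqrt{dA}\;\|f^\perp\|_{L^q(Q_{q\tau})}\,R_q(n).$$

*(ii) Suppose also that $\mathbb E_\tau|f^\perp|^k\le k!M^k/2$ for all integers $k\ge2$, and that $nC_d\ge\log(4/\eta)$. Then, with probability at least $1-\eta$,*
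$$\|\hat\beta-\beta(\tau)\|_\tau\le14M\sqrt{\frac{dA\log(4/\eta)}{nC_d}}.$$
*For linear $f$ in the Gaussian setting, one may take $M=2\tilde\sigma\|a\|$.*

The remaining results concern the setting of GvL in high dimension.

**Assumption H.** The setting is Gaussian, $f(x)=a^\top x+a_0$ with $a\ne0$, and $\|\xi-\mu\|_\infty\le B\sigma$.

We fix $\rho>0$, which may be arbitrarily small. From now on, the constants $c,C>0$ depend only on $(\tau,p,B,\rho)$, and $d$ exceeds such a constant. *With high probability* means with probability at least $1-C/\log d$.

**Theorem 3.2 (The rate is exact).** *Assume H and $n\ge e^{\rho d}$. With high probability,*
$$d^{-C}R(n)\le\frac{\|\hat\beta-\beta(\tau)\|}{\sigma\|a\|}\le d^{2}R(n).$$
*The lower bound also holds with any deterministic vector in place of $\beta(\tau)$.*

In the Gaussian setting, $K$ increases from $0$ to $\infty$. We can therefore define $t_n$, and the corresponding bandwidth $\nu_n$, by
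$$K(t_n)=\log n,\qquad \nu_n=\sigma/\sqrt{t_n}.$$
A direct computation gives
$$\partial_q\log R_q(n)=\frac{K(q\tau)-\log n}{q^2}. \tag{3.2}$$
The best $q$ is thus the point of $[1,2]$ closest to $t_n/\tau$, and
$$R(n)=\begin{cases}1&\text{if }\log n\le K(\tau),\\ \exp\big(-\mathrm{KL}(Q_{t_n}\|Q_\tau)\big)&\text{if }K(\tau)\le\log n\le K(2\tau),\\ e^{\Lambda(2\tau)/2-\Lambda(\tau)}/\sqrt n&\text{if }\log n\ge K(2\tau).\end{cases}$$
The next theorem locates each coefficient in all three regimes.

**Theorem 3.3 (The bandwidth freezes).** *Assume H and $n\ge e^{\rho d}$. Let $\beta^*=\beta(\min(\tau,t_n))$, the limit explanation for the bandwidth $\max(\nu,\nu_n)$.*

*(i) With high probability,*
$$\max_{1\le j\le d}|\hat\beta_j-\beta_j^*|\le C\sigma\log d\,\Big(\frac{\|a\|}{d^{1/4}}+\frac{\|a\|_1}{d^{1/2}}\Big).$$

*(ii) If $\log n\le K(\tau)-\rho d$, then with high probability*
$$\max_{1\le j\le d}|\hat\beta_j-\beta_j^*|\le C\sigma\|a\|\sqrt{\frac{\log d}d}.$$

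*(iii) Under the condition of (ii), for each deterministic $v\in\mathbb R^d$, with high probability $\|\hat\beta_{1:d}-v\|\ge c\sigma\|a\|$. In particular, (ii) is optimal up to the factor $\sqrt{\log d}$.*

**Corollary 3.4 (Sample complexity).** *Assume H, fix $\tau,p,B$, and let $d\to\infty$. Let $\epsilon_d\to0$ with $\log(1/\epsilon_d)=o(d)$. Let $n_0$ be the least integer such that, for all $n\ge n_0$, we have $\|\hat\beta-\beta(\tau)\|\le\epsilon_d\,\sigma\|a\|$ with probability at least $1/2$. Then*
$$\log n_0=K(\tau)+o(d).$$

## 4 Consequences of our main results

**Number of samples.** For linear $f$ in the Gaussian setting, Theorem 3.1(ii) replaces (2.1) by
$$n\gtrsim\frac{d^2A^2\tilde\sigma^2\|a\|^2}{C_d\,\epsilon^2}\log\frac4\eta+\frac{dA}{C_d}\log\frac{4d}\eta .$$
The true exponential cost is smaller still, since $e^{K(\tau)}\le C_d^{-1}e^{-\tau d/(2+2\tau)}$. For $\nu=\sigma$ and $\xi=\mu$, the factor $C_d^{-2}$ in (2.1) equals $2^d$, while $e^{K(\tau)}\approx1.10^d$.

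**Default weights.** Suppose that $f$ is bounded. By Hoeffding's lemma, $M$ can be taken to be a numerical multiple of $\sqrt A\|f\|_\infty$. With $p$ equiprobable bins and the default bandwidth $\nu^2=0.75d$, we have $C_d\ge e^{-2/3}$ and $A=O(p)$. For fixed $p$, the $d$ interpretable coefficients therefore have Euclidean error $\epsilon$ after
$$O\big(d\log(4d/\eta)+d\,\|f\|_\infty^2\,\epsilon^{-2}\log(4/\eta)\big)$$
samples. For uniform binary sampling, $C_d\ge2^{-d}$ at every bandwidth. The exponential factor for the unpenalized fit is then at most $2^d$, compared with $2^{4d}$ in Tan et al. (2023).

**Sharpness for general models.** For any fixed $f$ and $d$, the central limit theorem applies to (5.1) below. The limiting Gaussian has squared $\|\cdot\|_\tau$-norm with mean at least $(d/A)\|f^\perp\|^2_{L^2(Q_{2\tau})}\,nR_2(n)^2$, by Lemma 8.1. At fixed confidence, the case $q=2$ is thus asymptotically tight up to a factor of order $A$.

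The factor $e^{K(\tau)}$ in (3.1) is also needed in every product setting, by the argument of Chatterjee and Diaconis. Let $f$ be the indicator of $\{\log(dQ_\tau/dP)\ge K(\tau)-2\sqrt V\}$. Then $\|\beta(\tau)\|_\tau\ge\mathbb E_\tau f\ge3/4$. Yet if $n\le\eta e^{K(\tau)-2\sqrt V}$, all responses vanish with probability at least $1-\eta$.

**Influence of the bandwidth.** By Theorem 3.3, all fixed bandwidths below $\nu_n$ give asymptotically the same coefficients. Independent runs also agree on each coefficient. Such agreement is therefore no evidence that LIME has converged.

**Switching off a feature.** GvL showed that a particular bandwidth can cancel a coefficient. The sample size can do the same. Take $\mu=0$, $\sigma=1$, $p=4$, $\xi_1=0.6$, and let $f$ be the first coordinate. Then $\beta_1(t)$ is positive, zero or negative according to whether $0.6\,t/(1+t)$ is below, at or above the midpoint of $I_1$. The crossing occurs at $t^\circ\approx1.28$.

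Fix $\nu=1/2$, so that $\tau=4$, and let $d\to\infty$. In probability, $\hat\beta_1$ tends to a positive number if $n=\lceil e^{K(1)}\rceil$, to zero if $n=\lceil e^{K(t^\circ)}\rceil$, and to a negative number if $n\ge e^{K(4)}$.

**Limitations.** Theorems 3.2 and 3.3 require a linear model, a fixed ratio $\nu/\sigma$ and $n\ge e^{\rho d}$. Their constants are not explicit, and Theorem 3.2 leaves a polynomial gap. We do not treat ridge penalties.

## 5 Proof of the main results

**Outline.** We use the features
$$u=\Big(1,\ \Big(\frac{z_j-\alpha_j(t)}{\sqrt{\alpha_j(t)(1-\alpha_j(t))}}\Big)_{1\le j\le d}\Big)^\top,$$
which are orthonormal under $Q_t$. Here $t=\tau$ for Theorem 3.1, and $t=\min(\tau,t_n)$ otherwise. Let $(w_i)$ be any positive multiple of $(\pi_i)$. Then $\hat\beta^\top z=\hat\delta^\top u$, where
$$\hat\Sigma\hat\delta=\sum_iw_iu_if(x_i),\qquad\hat\Sigma=\sum_iw_iu_iu_i^\top. \tag{5.1}$$
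We write $Lv=\hat\Sigma^{-1}\sum_iw_iu_iv_i$ for the map from responses $v\in\mathbb R^n$ to coefficients.

**Covariance matrix.** Above the threshold, a lower bound on $\hat\Sigma$ is enough, and truncating the weights provides it. Below the threshold, $\hat\Sigma$ does not concentrate. We set aside the heaviest points, a small multiple of $d$ in number, and show that they can be interpolated stably. The other points form a well-conditioned matrix. This yields $\|L\|_{\rm op}\le C/\sqrt d$, however large the heavy weights are.

**Right-hand side of (5.1).** The map $L$ depends only on the pairs $(z_i,S(x_i))$. Conditioning on such a pair is nearly equivalent to tilting. Hence $f$ is close to $\beta(t)^\top z$ plus a conditionally centered noise.

**Concluding the proof.** The bound on $L$ makes the effect of this noise small in each coordinate. Its conditional variance is bounded below, which gives the lower bounds.

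## 6 Conclusion and future directions

In the setting of GvL, LIME needs $e^{K(\tau)+o(d)}$ samples to reach its limit. With a smaller exponential budget, it explains the model at the coarser scale $\nu_n$. Natural next steps are to prove freezing for nonlinear models, to treat sample sizes polynomial in $d$, and to close the polynomial gap in Theorem 3.2.

---

# Supplementary material

Section 7 fixes conventions. Sections 8 and 9 study the two sides of (5.1), and Section 10 proves the main results. The auxiliary estimates in Section 11 do not depend on Sections 8–10.

## 7 Setting

Lemmas 8.1, 8.2 and 9.1 and the proof of Theorem 3.1 use the general setting of Section 2.2. Everything else assumes H.

Under H, put $y=(x-\xi)/\sigma$, so that $S=\|y\|^2/2$. Both $\hat\beta$ and $\beta(t)$ are equivariant under rescaling $f$ and adding a constant to it. We may therefore assume
$$f=a^\top y,\qquad\|a\|=1,\qquad\text{so that }\|a\|_1\le\sqrt d.$$
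We use $Q_t$ for $t\in J=[-\frac12,2\tau+1]$. On this interval $cd\le\Lambda''(t)\le Cd$, and $K'(t)=t\Lambda''(t)$. In particular, $n\ge e^{\rho d}$ implies $t_n\ge c$. The definition of $K$ gives
$$n\,dP=ne^{-K(t)}\,e^{t(S-\mathbb E_tS)}\,dQ_t. \tag{7.1}$$

Write $F_t(z)=\mathbb E_t[f\mid z]=\beta(t)^\top z$ and $G_t(z)=\mathbb E_t[S\mid z]$. Both are affine in $z$. Let $S_i=S(x_i)$, and let $\mathcal F$ be the $\sigma$-field generated by all the pairs $(z_i,S_i)$. Given $\mathcal F$, the samples are independent.

Conditional laws given $S$, or given $(z,S)$, are the same under $P$ and under every $Q_t$. We use the versions obtained by restricting the Gaussian density to spheres. The sub-Gaussian norm is denoted by $\|\cdot\|_{\psi_2}$.

## 8 Covariance matrix

We begin with the properties of the normalized features.

**Lemma 8.1 (Features).** *We have $\mathbb E_tuu^\top=\mathrm I$ and $d/A_t\le\|u\|^2\le dA_t$. If $Q_t(E)\ge1-1/(16A_t)$, then $\mathbb E_t[uu^\top\mathbf 1_E]\succeq\mathrm I/2$. If $v^\top z=\delta^\top u$ for all $z$, then $v_j=\delta_j/\sqrt{\alpha_j(1-\alpha_j)}$ for $j\ge1$, and $\|v\|\le\sqrt{(d+1)A_t}\,\|\delta\|$.*

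*Proof.* The $u_j$, $j\ge1$, are independent and centered, with unit variance and $1/A_t\le u_j^2\le A_t-2$. This gives the first claims.

Since $A_t\ge4$, expanding the fourth power gives $\mathbb E_t(\sum_{j\ge1}\delta_ju_j)^4\le A_t\|\delta_{1:d}\|^4$. By Minkowski's inequality, $\mathbb E_t(\delta^\top u)^4\le4A_t$ for unit $\delta$. Cauchy–Schwarz then yields $\mathbb E_t[(\delta^\top u)^2\mathbf 1_{E^c}]\le1/2$.

For the last claim, compare slopes. The intercept $v_0$ is the value of $\delta^\top u$ at $z_{1:d}=0$, so $|v_0|\le\sqrt{dA_t}\|\delta\|$. ∎

**Lemma 8.2 (Above the threshold).** *Take $t=\tau$ and $w=dQ_\tau/dP$. Under (3.1), $\hat\Sigma\succeq(n/4)\mathrm I$ with probability at least $1-\eta/2$. On this event,*
$$\|Lv\|^2\le\frac4n\sum_iw_iv_i^2\qquad\text{for all }v\in\mathbb R^n. \tag{8.1}$$

*Proof.* We have $w\le1/C_d$. Under $Q_\tau$, $\log w$ has mean $K(\tau)$ and variance $V$. By Chebyshev's inequality, $Q_\tau(w>T)\le1/(16A)$.

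The matrices $w_i\mathbf 1_{w_i\le T}u_iu_i^\top$ have norm at most $dAT$, and mean at least $\mathrm I/2$ by Lemma 8.1. Their sum is at most $\hat\Sigma$, so Theorem 11.4 gives the first claim. Finally, the matrix with columns $\sqrt{w_i}\,\hat\Sigma^{-1}u_i$ has squared operator norm $\|\hat\Sigma^{-1}\|_{\rm op}$, which gives (8.1). ∎

Under H, we have $A\le C$ and $V\le Cd$. Hence there is a constant $M_0$ such that (3.1) holds with $\eta=1/d$ whenever $\log n\ge K(\tau)+M_0\sqrt d$. The rest of this section treats the remaining range:
$$\rho d\le\log n\le K(\tau)+M_0\sqrt d,\qquad t=\min(\tau,t_n),\qquad\gamma=\max(\tau-t,d^{-1/2}). \tag{8.2}$$

Let $\vartheta\in(0,1)$ be a small constant, chosen below. By (7.1), there is a unique $r$ such that
$$n\,dP=\vartheta d^{3/2}e^{t(S-r)}dQ_t. \tag{8.3}$$
Since $t\ge c$ and $0\le\log n-K(t)\le M_0\sqrt d$, we have $|r-\mathbb E_tS|\le C\sqrt d$. For large $d$, this constant does not depend on $\vartheta$.

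Normalize the weights as $w_i=e^{-\tau(S_i-r)}$. Call $H=\{i:S_i<r\}$ the set of heavy points, and let $U_H$ be the matrix with rows $u_i^\top$, $i\in H$.

**Proposition 8.3 (Heavy and light points).** *Under (8.2), there are constants $\vartheta,b>0$ such that the following hold with high probability.*

*(i) $|H|\le d/2$, and $\|U_H^\top v\|\ge\frac12\sqrt d\,\|v\|$ for all $v\in\mathbb R^H$.*

*(ii) With $\mathcal S=\{i:r+b\le S_i\le r+b+1/\gamma\}$,*
$$\frac{cd}\gamma\mathrm I\preceq\sum_{i\in\mathcal S}w_iu_iu_i^\top\preceq\hat\Sigma_0:=\sum_{i\notin H}w_iu_iu_i^\top\preceq\frac{Cd}\gamma\mathrm I.$$

*Proof.* (i) By (8.3) and Lemma 11.2(i), $\mathbb E|H|\le C_1\vartheta d$. Chernoff's bound gives $|H|\le2C_1\vartheta d$ with high probability. The expected number of points with $S_i<r-\sqrt d$ is at most $d^{3/2}e^{-t\sqrt d}$, so with high probability there are none.

Condition on values of $S_1,\dots,S_n$ satisfying these two properties. The $z_i$, $i\in H$, are then independent. In the notation of Lemma 11.2, each has density $g_{t,z}(S_i)/g_t(S_i)\le C_2$ with respect to the law of $z$ under $Q_t$. The constants $C_1,C_2$ do not depend on $\vartheta$.

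Suppose for a moment that these $z_i$ were i.i.d. from $Q_t$. The $d$ non-constant columns of $U_H$ would then be independent isotropic vectors of bounded sub-Gaussian norm. For small $\vartheta$, Theorem 11.6 would bound the probability that (i) fails by $2e^{-c_1d}$, with $c_1$ independent of $\vartheta$. The actual conditional probability is therefore at most $2C_2^{2C_1\vartheta d}e^{-c_1d}$. We fix $\vartheta$ small enough for this to be exponentially small.

(ii) Let $\mathcal T$ be either $[r+b,r+b+1/\gamma]$, or $[r,\infty)$, in which case we put $b=0$. Set $\lambda_b=e^{-(\tau-t)b}d/\gamma$. For any function $\phi\ge0$, (8.3) gives
$$n\mathbb E_P[w\mathbf 1_{S\in\mathcal T}\phi(z)]=\vartheta d^{3/2}\,\mathbb E_t[e^{-(\tau-t)(S-r)}\mathbf 1_{S\in\mathcal T}\phi(z)].$$
Condition on $z$ and apply Lemma 11.2. The right-hand side lies between $c\lambda_b\mathbb E_t[\phi\mathbf 1_{\mathcal Z_t}]$ and $C\lambda_b\mathbb E_t\phi$. For the upper bound when $\gamma=d^{-1/2}$, simply bound the exponential by $e^{-(\tau-t)b}$. The constants do not depend on $b\in[0,\sqrt d]$.

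By Lemma 8.1, the matrix $W=\sum_iw_i\mathbf 1_{S_i\in\mathcal T}u_iu_i^\top$ thus satisfies $c_2\lambda_b\mathrm I\preceq\mathbb EW\preceq C\lambda_b\mathrm I$.

For a unit vector $\delta$, let $Z_i=w_i\mathbf 1_{S_i\in\mathcal T}(\delta^\top u_i)^2$. On $\mathcal T$ we have $w\le e^{-\tau b}$, and $\delta^\top u$ is sub-Gaussian under $Q_t$. Hence
$$\sum_i\mathbb EZ_i^k\le k!\,C^k\lambda_be^{-\tau b(k-1)}\qquad(k\ge2).$$
Also, $\lambda_be^{\tau b}=e^{tb}d/\gamma\ge ce^{tb}d$. Bernstein's inequality, with a union bound over a $1/4$-net of the sphere, gives
$$\mathbb P(\|W-\mathbb EW\|_{\rm op}\ge2x\lambda_b)\le2\cdot9^{d+1}\exp\big(-c\min(x,x^2)\,e^{tb}d\big).$$
For the upper bound in (ii), take $\mathcal T=[r,\infty)$ and $x$ a large constant. For the lower bound, take the other interval, $x=c_2/4$, and $b$ a large constant. ∎

These two properties control $L$ without any upper bound on the heavy weights.

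**Lemma 8.4 (Stability).** *On the event of Proposition 8.3, for all $v\in\mathbb R^n$,*
$$\|Lv\|^2\le\frac Cd\sum_{i\in H}v_i^2+\frac{C\gamma}d\sum_{i\notin H}w_iv_i^2. \tag{8.4}$$
*In particular, $\|L\|_{\rm op}\le C/\sqrt d$.*

*Proof.* By (i), there is $\delta$ with $U_H\delta=v_H$ and $\|\delta\|\le2\|v_H\|/\sqrt d$. The residuals $v_i-u_i^\top\delta$ vanish on $H$, so
$$Lv=\delta+\hat\Sigma^{-1}\Big(\sum_{i\notin H}w_iu_iv_i-\hat\Sigma_0\delta\Big).$$
By (ii), $\|\hat\Sigma^{-1}\|_{\rm op}\le C\gamma/d$ and $\|\hat\Sigma_0\|_{\rm op}\le Cd/\gamma$. Moreover, $\|\sum_{i\notin H}w_iu_iv_i\|^2\le\|\hat\Sigma_0\|_{\rm op}\sum_{i\notin H}w_iv_i^2$. This proves (8.4). The last claim follows because $w_i\le1$ outside $H$ and $\gamma\le C$. ∎

## 9 Right-hand side of (5.1)

The first lemma holds for any model.

**Lemma 9.1 (Concentration of the residual term).** *Take $t=\tau$, $w=dQ_\tau/dP$ and $Y_i=w_iu_if^\perp(x_i)$. For $q\in[1,2]$,*
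$$\Big(\mathbb E\Big\|\frac1n\sum_iY_i\Big\|^q\Big)^{1/q}\le2\sqrt{dA}\,\|f^\perp\|_{L^q(Q_{q\tau})}R_q(n).$$
*Under the assumptions of Theorem 3.1(ii), with probability at least $1-\eta/2$,*
$$\Big\|\frac1n\sum_iY_i\Big\|\le(2+\sqrt2)\,M\sqrt{\frac{dA\log(4/\eta)}{nC_d}}.$$

*Proof.* The $Y_i$ are centered, because $\mathbb E_\tau[uf^\perp]=0$. Symmetrization and Jensen's inequality give
$$\mathbb E\Big\|\sum_iY_i\Big\|^q\le2^q\,\mathbb E\Big(\sum_i\|Y_i\|^2\Big)^{q/2}\le2^qn\,\mathbb E\|Y_1\|^q.$$
The first claim follows from $\|u\|^2\le dA$ and $w^qdP=e^{\Lambda(q\tau)-q\Lambda(\tau)}dQ_{q\tau}$.

For the second, $\mathbb E\|Y_1\|^k\le\frac{k!}2C_d^{1-k}(M\sqrt{dA})^k$. Apply Theorem 11.5 with $v=ndAM^2/C_d$ and $\Gamma=M\sqrt{dA}/C_d$. With $l=\log(4/\eta)$, it bounds $\|\sum_iY_i\|$ by $\sqrt{2vl}+2\Gamma l$. We conclude using $l\le nC_d$. ∎

For linear models we need a finer decomposition. The event $\mathcal G_t$ is defined in Lemma 11.2.

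**Lemma 9.2 (Decomposition of the response).** *Let $t\in(0,\tau]$ and $|r-\mathbb E_tS|\le C\sqrt d$. Then*
$$f=\ell^\top z+\zeta+\varepsilon,\qquad\varepsilon=(f-\mathbb E[f\mid z,S])\mathbf 1_{\mathcal G_t},$$
*where $\ell$ is deterministic, $|\ell_0-\beta_0(t)|\le C\sqrt d$, and $|\ell_j-\beta_j(t)|\le C/\sqrt d$ for $j\ge1$. Moreover, for every $\lambda\in[0,\tau]$, with $\lambda_+=\max(\lambda,d^{-1/2})$,*
$$\mathbb E_t\big[e^{-\lambda|S-r|}\zeta^2\big]\le\frac C{\lambda_+\sqrt d}\Big(\frac1d+\frac{\|a\|_1^2}{\lambda_+^2d^2}\Big). \tag{9.1}$$

*Proof.* **Construction.** Set
$$X=S-G_t(z),\quad\kappa=\frac{\mathbb E_t[(f-F_t(z))X]}{\mathbb E_tX^2},\quad D=f-F_t(z)-\kappa X,\quad h=\mathbb E[D\mid z,S].$$
By Lemma 11.1, $|\kappa|\le C\|a\|_1/d$. The decomposition holds with
$$\ell^\top z=F_t(z)+\kappa(r-G_t(z)),\qquad\zeta=\kappa(S-r)+h\mathbf 1_{\mathcal G_t}+D\mathbf 1_{\mathcal G_t^c}.$$
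The affine function $r-G_t$ has slopes $O(1)$ and intercept $O(d)$. This gives the bounds on $\ell$.

**Control of $h$.** On $\mathcal G_t$, take $t'\in J$ with $G_{t'}(z)=S$ and $|t'-t|\le C|X|/d$. Keeping $\kappa$ and $z$ fixed, let $\Psi(s)=F_s(z)-\kappa G_s(z)$. Lemma 11.3 gives
$$h=\Psi(t')-\Psi(t)+O(d^{-1/2}).$$
We have $\Psi'(t)=-\chi(z)$, where
$$\chi(z)=\sum_j\mathrm{Cov}_t\big(a_jy_j-\kappa y_j^2/2,\ y_j^2/2\mid z_j\big).$$
These summands are independent under $Q_t$ and bounded by $C(|a_j|+|\kappa|)$. Their sum has mean zero by the choice of $\kappa$. Hence $\mathbb E_t\chi^4\le C$.

The second derivative $\Psi''$ is a sum of third cumulants, so $|\Psi''|\le C\sum_j(|a_j|+|\kappa|)\le C\sqrt d$ on $J$. Taylor's formula gives
$$|h|\le C\big(d^{-1/2}+|\chi||X|/d+X^2/d^{3/2}\big)\quad\text{on }\mathcal G_t.$$
Therefore
$$h^2\mathbf 1_{\mathcal G_t}\le\frac Cd\Big(1+\chi(z)^4+\frac{(r-G_t(z))^4}{d^2}+\frac{(S-r)^4}{d^2}\Big). \tag{9.2}$$

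**Integration.** For $k\in\{2,4\}$,
$$\mathbb E_t[e^{-\lambda|S-r|}\mid z]\le\frac C{\lambda_+\sqrt d},\qquad\mathbb E_t[e^{-\lambda|S-r|}|S-r|^k]\le\frac{C\lambda_+^{-k}}{\lambda_+\sqrt d}.$$
If $\lambda\ge d^{-1/2}$, these follow from the density bound of Lemma 11.2(i). Otherwise, bound the exponential by $1$ and use $\mathbb E_t|S-r|^k\le Cd^{k/2}$.

Combined with (9.2) and $\mathbb E_t(r-G_t(z))^4\le Cd^2$, these estimates bound the contributions of $\kappa(S-r)$ and $h\mathbf 1_{\mathcal G_t}$ as in (9.1). Finally, $\mathbb E_tD^4\le C$, so $\mathbb E_t[D^2\mathbf 1_{\mathcal G_t^c}]\le Ce^{-cd}$. ∎

## 10 Proof of the main results

### 10.1 Proof of Theorem 3.1

By (5.1), $\|\hat\beta-\beta(\tau)\|_\tau=\|\hat\Sigma^{-1}\sum_iY_i\|$. On the event of Lemma 8.2, this is at most $4\|\frac1n\sum_iY_i\|$. Both bounds follow from Lemma 9.1, using Markov's inequality for (i).

For linear $f$ in the Gaussian setting, $f^\perp=f-\mathbb E_\tau[f\mid z]$. Thus $\mathbb E_\tau|f^\perp|^k\le2^k\mathbb E_\tau|f-\mathbb E_\tau f|^k\le(2\tilde\sigma\|a\|)^kk!/2$. ∎

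### 10.2 Proof of Theorem 3.3

Let $t=\min(\tau,t_n)$. We apply Lemma 9.2, and also write $\zeta,\varepsilon$ for the vectors of values at the samples. Then
$$(\hat\beta-\ell)^\top z=(L\zeta+L\varepsilon)^\top u. \tag{10.1}$$
The map $L$ is $\mathcal F$-measurable. Given $\mathcal F$, the $\varepsilon_i$ are independent and centered, with $\|\varepsilon_i\|_{\psi_2}\le C$ by Lemma 11.3. A union bound over the rows of $L$ gives, with high probability,
$$\|L\varepsilon\|_\infty\le C\sqrt{\log d}\,\|L\|_{\rm op}. \tag{10.2}$$
By Lemma 8.1, it follows that
$$\max_{j\ge1}|\hat\beta_j-\beta_j(t)|\le C\big(d^{-1/2}+\|L\zeta\|+\sqrt{\log d}\,\|L\|_{\rm op}\big). \tag{10.3}$$

**The range (8.2).** Take $r$ from (8.3). For $v=\zeta$, the expectation of the right-hand side of (8.4) is at most
$$C\sqrt d\;\mathbb E_t[e^{-t|S-r|}\zeta^2]+C\gamma\sqrt d\;\mathbb E_t[e^{-(\tau-t)|S-r|}\zeta^2]\le C\Big(\frac1d+\frac{\|a\|_1^2}{\gamma^2d^2}\Big),$$
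by (8.3) and (9.1). Markov's inequality gives, with high probability,
$$\|L\zeta\|\le C\sqrt{\log d}\,\Big(\frac1{\sqrt d}+\frac{\|a\|_1}{\gamma d}\Big). \tag{10.4}$$
Insert this and $\|L\|_{\rm op}\le C/\sqrt d$ into (10.3). Since $\gamma\ge d^{-1/2}$, we obtain (i) in this range.

If $\log n\le K(\tau)-\rho d$, then $\gamma\ge c$, because $K'\le Cd$. Since $\|a\|_1\le\sqrt d$, we obtain (ii).

**The range $\log n\ge K(\tau)+M_0\sqrt d$.** Take $r=\mathbb E_\tau S$ and $w=dQ_\tau/dP$. By (9.1) with $\lambda=0$,
$$\mathbb E\,\frac1n\sum_iw_i\zeta_i^2=\mathbb E_\tau\zeta^2\le C\|a\|_1^2/d.$$
So (8.1) gives $\|L\zeta\|\le C\|a\|_1\sqrt{\log d/d}$ with high probability.

Under $Q_\tau$, $\log w$ has density at most $C/\sqrt d$. Hence
$$\mathbb P(\max_iw_i>x)\le n\,\mathbb E_\tau[w^{-1}\mathbf 1_{w>x}]\le\frac{Cn}{x\sqrt d}.$$
Taking $x=n\log d/\sqrt d$ and using (8.1), we get $\|L\|_{\rm op}^2\le4\log d/\sqrt d$ with high probability. Now (10.3) completes the proof of (i).

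**Proof of (iii).** Here $\gamma\ge c$. We work on the event of Proposition 8.3. The weights in $\mathcal S$ are at least $c$, so $\sum_{i\in\mathcal S}w_i^2u_iu_i^\top\succeq cd\,\mathrm I$. The matrix $\hat\Sigma-\hat\Sigma_0$ has rank at most $d/2$, so at least $d/2$ eigenvalues of $\hat\Sigma$ are at most $Cd$. The submatrix $L_{\mathcal S}$ of columns indexed by $\mathcal S$ therefore satisfies
$$\|L_{\mathcal S}\|_{\rm F}^2\ge cd\operatorname{tr}\hat\Sigma^{-2}\ge c.$$
Deleting its intercept row reduces this by at most $\|L\|_{\rm op}^2\le C/d$.

By (8.3), the expected number of $i\in\mathcal S$ with $x_i\notin\mathcal G_t$ is at most $Cd^{3/2}e^{-cd}$. With high probability there are none.

Condition on $\mathcal F$ and on the samples outside $\mathcal S$. By Lemma 11.3, the $\varepsilon_i$, $i\in\mathcal S$, have variances in $[c,C]$. Thus $\hat\beta_{1:d}$ is a fixed vector plus $WZ$, where $Z$ has independent standardized coordinates of bounded sub-Gaussian norm, $\|W\|_{\rm F}\ge c$ and $\|W\|_{\rm op}\le C/\sqrt d$. Theorem 11.7 shows that $\|\hat\beta_{1:d}-v\|\ge c$ with conditional probability at least $1-2e^{-cd}$. ∎

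### 10.3 Proof of Theorem 3.2

**Upper bound.** Suppose first that $\log n\ge K(\tau)+M_0\sqrt d$. The triangle inequality gives $\|f^\perp\|_{L^q(Q_{q\tau})}\le C\|a\|_1\le C\sqrt d$. Theorem 3.1(i), with $\eta=1/\log d$ and the best $q$, yields
$$\|\hat\beta-\beta(\tau)\|\le Cd^{3/2}\log d\;R(n)\le d^2R(n).$$

In the range (8.2), the bounds (10.2) and (10.4) give $\|L\zeta+L\varepsilon\|\le C\sqrt{\log d}$. Also, $\|\ell\|$ and $\|\beta(\tau)\|$ are at most $C\sqrt d$. By (10.1) and Lemma 8.1, $\|\hat\beta-\beta(\tau)\|\le C\sqrt{d\log d}$.

It remains to check that $R(n)\ge c$ in this range. If $t_n\le\tau$, then $R(n)=1$. Otherwise $t_n-\tau\le C/\sqrt d$, since $K'\ge cd$ on $[\tau,2\tau]$. Integrating (3.2) over $[1,t_n/\tau]$ then gives $\log R(n)\ge-C$.

**Lower bound.** Put
$$t=\min(t_n,\tau),\qquad t_*=\min(t_n,2\tau),\qquad s_*=\mathbb E_{t_*}S,\qquad N=ne^{-K(t_*)}\ge1.$$
Let $\mathcal I$ be the set of $i$ such that $x_i\in\mathcal G_{t_*}$ and $S_i-s_*-\frac{3\log d}{2t_*}\in[0,1]$. By (7.1) and Lemma 11.2, $\mathbb E|\mathcal I|\ge cNd$. Chernoff's bound gives $|\mathcal I|\ge cNd$ with high probability, for a smaller $c$. The weights $\pi_i$, $i\in\mathcal I$, are within a factor $e^\tau$ of one another, and are at least $d^{-C}e^{-\tau s_*}$.

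Fix $v\in\mathbb R^{d+1}$. The normal equation for the intercept implies
$$\Big|\sum_i\pi_i(f(x_i)-v^\top z_i)\Big|\le\sqrt{d+1}\;\|\hat\beta-v\|\sum_i\pi_i. \tag{10.5}$$

Condition on $\mathcal F$ and on the samples outside $\mathcal I$. The sum on the left is then a constant plus $\sum_{i\in\mathcal I}\pi_i(f(x_i)-\mathbb E[f\mid z_i,S_i])$. By Lemma 11.3 and the Berry–Esseen theorem, its standardized law is within $C/\sqrt d$ of the normal law in Kolmogorov distance. With conditional probability at least $1-C/\sqrt d$, its absolute value is thus at least $d^{-1/2}$ times its standard deviation. The left-hand side of (10.5) is then at least $d^{-C}\sqrt Ne^{-\tau s_*}$.

For the right-hand side, we use $t\le\tau$ and Markov's inequality. With probability at least $1-1/d$,
$$\sum_i\pi_i\le\Big(\sum_ie^{-tS_i}\Big)^{\tau/t}\le\big(d\,ne^{\Lambda(t)}\big)^{\tau/t}.$$
Hence, with high probability,
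$$\|\hat\beta-v\|\ge d^{-C}\,\frac{\sqrt Ne^{-\tau s_*}}{(ne^{\Lambda(t)})^{\tau/t}}.$$

Finally, $ne^{\Lambda(t_*)}=Ne^{-t_*s_*}$, and $N=1$ if $t_n\le2\tau$. The fraction therefore equals $1$ if $t_n\le\tau$, equals $R_{t_n/\tau}(n)$ if $\tau\le t_n\le2\tau$, and equals $R_2(n)$ if $t_n\ge2\tau$. In each case it is $R(n)$. ∎

### 10.4 Proof of Corollary 3.4

Fix $\rho>0$ small enough that $K(\tau)\ge3\rho d$. Suppose that $\log n\ge K(\tau)+\rho d$. Since $K'\le Cd$, the derivative (3.2) is at most $-\rho d/8$ on an interval $[1,1+c]$. Thus $R(n)\le e^{-cd}$, and Theorem 3.2 gives error at most $\epsilon_d$ for large $d$.

At $n=\lfloor e^{K(\tau)-\rho d}\rfloor$, Theorem 3.3(iii) gives error at least $c>\epsilon_d$ with high probability. Hence $\limsup|\log n_0-K(\tau)|/d\le\rho$, and $\rho$ is arbitrarily small. ∎

## 11 Technical lemmas

### 11.1 Conditioned Gaussian variables

Under $Q_t(\cdot\mid z)$, the coordinates $y_j$ are independent. Each is a Gaussian variable conditioned on a bin or on its complement. All bounds below are uniform in $t\in J$, $z$ and $j$.

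**Lemma 11.1 (One coordinate).** *We have $A_t\le C$. Under $Q_t(\cdot\mid z)$, for all real $v_1,v_2,\theta$,*
$$\|y_j\|_{\psi_2}\le C,\qquad\mathrm{Var}(v_1y_j+v_2y_j^2)\ge c(v_1^2+v_2^2),\qquad|\mathbb Ee^{\mathrm i\theta y_j^2/2}|\le\psi(\theta):=(1+\theta^2)^{-c}.$$

*Proof.* The law of $y_j$ is determined by $t$, by $(\mu_j-\xi_j)/\sigma\in[-B,B]$, by the bin index and by $z_j$. These parameters range over a compact set. The bin probability is continuous in them and lies in $(0,1)$, so $A_t\le C$. The density of $y_j$ is therefore at most $Ce^{-cy^2}$ and has total variation at most $C$.

The variance is continuous in the parameters and positive when $v_1^2+v_2^2=1$. Compactness gives its lower bound.

By Taylor's formula, the modulus of the characteristic function is at most $1-c\theta^2$ near zero. It is at most $C|\theta|^{-1/2}$ everywhere: integrate by parts, using that every integral of $e^{\mathrm i\theta y^2/2}$ over an interval is $O(|\theta|^{-1/2})$. On compact sets of nonzero $\theta$, it is uniformly below $1$, by continuity and because $y_j^2$ has a density. These three bounds give the claim for small $c$. ∎

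For $m\ge d/3$, Bernoulli's inequality gives $\psi(\theta)^m\le(1+cd\theta^2)^{-3}$. Consequently,
$$\int|\theta|^k\psi(\theta)^m\,d\theta\le Cd^{-(k+1)/2}\qquad(0\le k\le3). \tag{11.1}$$
Let $g_{t,z}$ and $g_t$ be the densities of $S$ under $Q_t(\cdot\mid z)$ and $Q_t$.

**Lemma 11.2 (Local estimates).** *Fix a constant $M$. In (ii) and (iii), $c$ and the minimal dimension may depend on $M$.*

*(i) Under $Q_t(\cdot\mid z)$, any sum of at least $d/3$ of the terms $y_j^2/2$ has density at most $C/\sqrt d$.*

*(ii) If $|s-G_t(z)|\le M\sqrt d$, then $g_{t,z}(s)\ge c/\sqrt d$.*

*(iii) There is a set $\mathcal Z_t$ of values of $z$, with $Q_t(\mathcal Z_t)\ge1-1/(16A_t)$, such that the following holds. If $|s-\mathbb E_tS|\le M\sqrt d$, then $g_{t,z}(s)\ge c/\sqrt d$ for $z\in\mathcal Z_t$, and $g_t(s)\ge c/\sqrt d$.*

*(iv) For $t\in[0,2\tau]$ and a small constant $c_0$, let $\mathcal G_t=\{|S-G_t(z)|\le c_0d\}$. Then $Q_t(\mathcal G_t^c)\le2e^{-cd}$. On $\mathcal G_t$, there is $t'\in J$ with $G_{t'}(z)=S$ and $|t'-t|\le C|S-G_t(z)|/d$.*

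*Proof.* Part (i) follows from Fourier inversion and (11.1).

For (ii), note that $\mathrm{Var}_t(S\mid z)\in[cd,Cd]$. Along any sequence of parameters with $d\to\infty$, Lyapunov's theorem shows that the characteristic function of the standardized sum tends to $e^{-\theta^2/2}$. It is dominated by $(1+c\theta^2)^{-3}$. By Fourier inversion, the standardized density converges uniformly to the normal density. This gives (ii).

For (iii), we have $\mathrm{Var}_tG_t(z)\le Cd$. Take $\mathcal Z_t=\{|G_t(z)-\mathbb E_tS|\le C'\sqrt d\}$ with $C'$ large, and use Chebyshev's inequality and (ii).

In (iv), the probability bound is Bernstein's inequality given $z$. The existence of $t'$ follows from $\partial_tG_t(z)=-\mathrm{Var}_t(S\mid z)\le-cd$ on $J$, since $[t-\frac12,t+\frac12]\subset J$. ∎

The next lemma is a quantitative equivalence between conditioning and tilting, in the spirit of Zabell (1980) and Diaconis and Freedman (1988).

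**Lemma 11.3 (Conditioning on the distance).** *Suppose that $s=G_t(z)$ for some $t\in J$. Conditionally on $z$ and $S=s$,*
$$|\mathbb E[f\mid z,S=s]-F_t(z)|\le\frac C{\sqrt d},\qquad\mathrm{Var}(f\mid z,S=s)\ge c,\qquad\|f-\mathbb E[f\mid z,S=s]\|_{\psi_2}\le C.$$

*Proof.* We work under $Q_t(\cdot\mid z)$. Let $X_j=(y_j^2-\mathbb Ey_j^2)/2$, $X=\sum_jX_j$ and $\kappa=\mathrm{Cov}(f,X)/\mathbb EX^2$, so that $|\kappa|\le C/\sqrt d$. Set
$$D_j=a_j(y_j-\mathbb Ey_j)-\kappa X_j,\quad D=\sum_jD_j,\quad k_j=\mathbb ED_jX_j,\quad\omega_j=|a_j|+|\kappa|.$$
Then $\sum_jk_j=0$, $|k_j|\le C\omega_j$, $\sum_j\omega_j\le C\sqrt d$ and $\sum_j\omega_j^2\le C$. Lemma 11.1 gives $\mathbb ED^2\ge c$. On $\{S=s\}=\{X=0\}$, we have $D=f-F_t(z)$.

**Mean and variance.** Let $\varphi_j(\theta)=\mathbb Ee^{\mathrm i\theta X_j}$. For all real $\theta$, Taylor's formula gives $|\mathbb E[D_je^{\mathrm i\theta X_j}]|\le C|\theta|\omega_j$ and
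$$\mathbb E[D_je^{\mathrm i\theta X_j}]=\mathrm i\theta k_j\varphi_j+O(\theta^2\omega_j),\qquad\mathbb E[D_j^2e^{\mathrm i\theta X_j}]=\varphi_j\,\mathbb ED_j^2+O(|\theta|\omega_j^2).$$
Expand $D$ and $D^2$ and use independence. Since $\sum_jk_j=0$ and $\sum_{j\ne l}k_jk_l=-\sum_jk_j^2=O(1)$, we obtain
$$|\mathbb E[De^{\mathrm i\theta X}]|\le C\sqrt d\,\theta^2\psi^{d-1},\qquad|\mathbb E[(D^2-\mathbb ED^2)e^{\mathrm i\theta X}]|\le C(|\theta|+\theta^2+d|\theta|^3)\,\psi^{d-2}.$$
By (11.1), both right-hand sides have integral at most $C/d$.

The two expectations are the Fourier transforms of
$$x\mapsto g_{t,z}(s+x)\,\mathbb E[D\mid X=x]\quad\text{and}\quad x\mapsto g_{t,z}(s+x)\,\mathbb E[D^2-\mathbb ED^2\mid X=x].$$
These functions are continuous at $0$, by dominated convergence on spheres. Fourier inversion at $0$ and the bound $g_{t,z}(s)\ge c/\sqrt d$ yield
$$|\mathbb E[D\mid X=0]|\le C/\sqrt d,\qquad|\mathbb E[D^2\mid X=0]-\mathbb ED^2|\le C/\sqrt d.$$
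The first two claims follow.

**Tails.** Split the coordinates into two sets, each of size at least $d/3$. Given $S=s$, the law of either set has a density with respect to its unconditioned law. This density is the density of the complementary partial sum, evaluated at the remaining value, divided by $g_{t,z}(s)$. By Lemma 11.2, it is at most $C$.

Each of the two corresponding parts of $\sum_ja_j(y_j-\mathbb Ey_j)$ therefore has conditional sub-Gaussian norm at most $C$. Adding them and centering proves the last claim. ∎

### 11.2 Concentration results

Besides standard scalar inequalities, we use the following published results.

**Theorem 11.4 (Tropp, 2012, Theorem 1.1).** *Let $W_i$ be independent positive semidefinite $k\times k$ matrices with $\|W_i\|_{\rm op}\le\Gamma$ and $\sum_i\mathbb EW_i\succeq m\mathrm I$. Then $\mathbb P(\lambda_{\min}(\sum_iW_i)\le m/2)\le ke^{-m/(8\Gamma)}$.*

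**Theorem 11.5 (Pinelis and Sakhanenko, 1986).** *Let $Y_i$ be independent centered vectors in a Hilbert space, with $\sum_i\mathbb E\|Y_i\|^k\le k!\,v\,\Gamma^{k-2}/2$ for all integers $k\ge2$. Then $\mathbb P(\|\sum_iY_i\|\ge x)\le2\exp(-x^2/(2v+2\Gamma x))$ for all $x>0$.*

**Theorem 11.6 (Vershynin, 2012, Theorem 5.39).** *Let a $d\times k$ matrix have independent isotropic rows of sub-Gaussian norm at most $\Gamma$. For every $x\ge0$, its smallest singular value is at least $\sqrt d-C_\Gamma\sqrt k-x$ with probability at least $1-2e^{-c_\Gamma x^2}$.*

**Theorem 11.7 (Rudelson and Vershynin, 2013, Corollary 2.4).** *Let $Z$ have independent centered coordinates of unit variance and sub-Gaussian norm at most $\Gamma$. For every matrix $W$ and vector $v$,*
$$\mathbb P\Big(\|WZ-v\|<\tfrac12\|W\|_{\rm F}\Big)\le2\exp\Big(-\frac{c\|W\|_{\rm F}^2}{\Gamma^4\|W\|_{\rm op}^2}\Big),$$
*where $c$ is a numerical constant.*
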